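# Sharp Limits of Model-Free Tests for Serial Correlation in Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test for serial correlation of regression errors should not reject merely because the errors have unequal variances. We determine what such a test can achieve when the design is arbitrary and has $p\le cn$ regressors. The minimax rate for detecting a first-order autoregression is $n^{-1/(2k)}$, where $k=1+\lfloor c/(1-3c)\rfloor$. It drops from $n^{-1/2}$ to $n^{-1/4},n^{-1/6},n^{-1/8},\dots$ at $c=1/4,\,2/7,\,3/10,\dots$, and detection is impossible from $c=1/3$ on. If the ratio of the variances is bounded by any constant greater than one, then $k=\lfloor 1/(1-2c)\rfloor$. The first rate is attained by a test whose finite-sample level holds for all sign-symmetric errors, without moment conditions. For $c<1/4$ we also give a simple statistic that is asymptotically standard normal for every design. The proofs use a self-normalized inequality for residual quadratic forms and an eigenvalue count for tridiagonal matrices.

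## 1. Introduction

Consider the linear regression model
$$Y=X\beta+\varepsilon,$$
where $X$ is an $n\times p$ design matrix and $\beta\in\mathbb R^p$ is unrestricted. The errors can violate the Gauss–Markov assumptions through heteroscedasticity or through serial correlation. The two call for different remedies, so a diagnostic should be able to tell them apart.

The classical test for serial correlation is due to Durbin and Watson [10]. For fixed $p$, tests robust to heteroscedasticity were given by Wooldridge [19] and by Giraitis, Li and Phillips [13]. For a directly observed series there are tests based on symmetry; see Dufour [9] and Biswas and Kashlak [3].

Yin [20] proposed tests that are model-free, in the sense that nothing is assumed about the design, and allowed $p/n\to c<1$. The lag-one statistic centers the first autocorrelation of the residuals at a value computed under equal variances. With many regressors this assumption is essential. Let the regressors be the dummies of the pairs $\{1,2\},\dots,\{2p-1,2p\}$, with $0<c<1/2$. Let the errors be independent and normal, with variance $\kappa>1$ on these pairs and $1$ elsewhere. The residual autocorrelation tends to $-c\kappa/\{2(c\kappa+1-2c)\}$, while the centering tends to $-c/\{2(1-c)\}$. The test therefore rejects with probability tending to one, although there is no serial correlation.

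Heteroscedasticity with many regressors has been treated by Cattaneo, Jansson and Newey [6], Kline, Saggio and Sølvsten [16], and Anatolyev and Sølvsten [1]. They study inference on $\beta$ under leverage or leave-out conditions. Closer to our problem, Jochmans [14] tests for correlation in error-component models, and Cai, Li and Guo [5] test for peer effects with a quadratic form of zero diagonal. These works do not determine whether serial correlation can be separated from heteroscedasticity at every design, or at what rate.

We answer both questions. The table gives the minimax detection rate over all designs with $p\le cn$.

| Rate | Range of $c$, unrestricted variances | Range of $c$, bounded variance ratio |
|---|---|---|
| $n^{-1/2}$ | $[0,1/4)$ | $[0,1/4)$ |
| $n^{-1/4}$ | $[1/4,2/7)$ | $[1/4,1/3)$ |
| $n^{-1/6}$ | $[2/7,3/10)$ | $[1/3,3/8)$ |
| $n^{-1/(2k)}$ | $\big[\frac{k-1}{3k-2},\frac{k}{3k+1}\big)$ | $\big[\frac{k-1}{2k},\frac{k}{2k+2}\big)$ |
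| no detection | $c\ge1/3$ | $c\ge1/2$ |

The upper bounds need no leverage condition, and the lower bounds hold for all tests. Section 2 states the main theorem and constructs the tests. Section 3 constructs the least favorable designs. Section 4 proves the two general results on which the tests rest.

## 2. Tests for serial correlation under heteroscedasticity

### 2.1. Notation and main result

The design is nonrandom. For a random design, all assumptions are conditional on $X$. Let $R$ be the residual maker matrix, with columns $r_1,\dots,r_n$, and let $e=RY=R\varepsilon$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The Hadamard product is $\circ$ and the Moore–Penrose inverse is $^+$.

Let $P$ be the lag matrix, $(Px)_t=x_{t-1}$ with $x_0=0$, and put
$$A=P+P',\qquad L=(I-\rho P)^{-1},\qquad \Sigma_\rho=LL'.$$
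Let $\mathcal B$ be the set of symmetric $B$ with $B=RBR$ and $\|B\|\le1$. Let $\Pi$ be the Frobenius-orthogonal projection onto
$$\mathcal W=\operatorname{span}\{r_tr_t':t\le n\}=\{RDR: D\text{ diagonal}\}.$$

Fix $\alpha\in(0,1/2)$, $\bar\rho\in(0,1)$ and $K\ge7$. We use two kinds of null hypothesis and one alternative.

* $H_\infty$: the law of $\varepsilon$ is invariant under all changes of sign of its coordinates.
* $H_\kappa$, for $1<\kappa<\infty$: the $\varepsilon_t$ are independent and centered, with $\sigma^2\le \mathrm E\varepsilon_t^2\le\kappa\sigma^2$ for some $\sigma>0$ and $\mathrm E\varepsilon_t^4\le K(\mathrm E\varepsilon_t^2)^2$.
* $\mathrm{AR}(\rho)$: $\varepsilon_t=\rho\varepsilon_{t-1}+u_t$ with $\varepsilon_0=0$. The $u_t$ are independent and centered, with $\mathrm Eu_t^2=\sigma^2>0$ and $\mathrm E|u_t|^5\le K\sigma^5$.

Under $\mathrm{AR}(\rho)$ we have $\varepsilon=Lu$, with covariance $\sigma^2\Sigma_\rho$. Let $\mathcal D_\infty$ be the cone of nonnegative diagonal matrices, and let $\mathcal D_\kappa$ be the subcone with $\max d_t\le\kappa\min d_t$. A test has level $\alpha$ if its rejection probability is at most $\alpha$ for every $\beta$ and every null law.

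Define
$$k=1+\Big\lfloor\frac{c}{1-3c}\Big\rfloor\quad(\kappa=\infty,\ 0\le c<\tfrac13),\qquad k=\Big\lfloor\frac1{1-2c}\Big\rfloor\quad(\kappa<\infty,\ 0\le c<\tfrac12).\tag{2.1}$$
The positive constants $C,\eta,n_0$ depend only on $\alpha,\bar\rho,K,\kappa,c$ and may change from line to line. All $O_P$ terms are uniform in the design and the error law.

**Theorem 2.1.** *Let $\kappa\in(1,\infty]$. In (a) and (b), let $c$ and $k$ be as in (2.1).*

*(a) For $n\ge n_0$ and every design with $p\le cn$, there is a level $\alpha$ test of $H_\kappa$ whose power is at least $1-\alpha$ for all $\beta$ and all alternatives $\mathrm{AR}(\rho)$ with*
$$Cn^{-1/(2k)}\le|\rho|\le\bar\rho .$$

*(b) For every $n$ and $|\rho|<1$ there is a design with $p=\lfloor cn\rfloor$ at which every level $\alpha$ test $\phi$ of $H_\kappa$ satisfies, under Gaussian $\mathrm{AR}(\rho)$ errors with $\sigma=1$,*
$$\inf_\beta \mathrm E\phi\le\alpha+C\big(\sqrt n|\rho|^k+|\rho|\big).$$

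*(c) Let $0<|\rho|<1$ and $p<n$. There exist a design with $p$ columns and a matrix $D\in\mathcal D_\infty$ with $R\Sigma_\rho R=RDR$ if and only if $p\ge(n-1)/3$. For $\kappa<\infty$, such a pair with $D\in\mathcal D_\kappa$ exists if $p\ge\lfloor n/2\rfloor$. At these designs, the infimum in (b) is at most $\alpha$.*

We often use the standard variance bound
$$\operatorname{Var}(x'Bx)\le C\|B\|_F^2,\tag{2.2}$$
valid when $x$ has independent centered entries with bounded fourth moments. All our tests are scale invariant, so we take $\sigma=1$ in the proofs.

### 2.2. A rate-optimal test

We prove Theorem 2.1(a). Put $N=\lceil432/\alpha^2\rceil$, and let $H_T$ be the orthogonal projection onto $\operatorname{span}\{r_t:t\in T\}$. Quadratic forms will be normalized by
$$\mathcal V=\|\Pi(ee')\|_F+\max_{|T|\le N}|H_Te|^2 .\tag{2.3}$$
The first term equals $\{(e\circ e)'(R\circ R)^+(e\circ e)\}^{1/2}$. The second is the largest reduction of the residual sum of squares obtained by deleting $N$ observations. We need three facts.

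**(F1)** For $|\rho|\le\bar\rho$ there is $B_\rho\in\mathcal B$ such that $\operatorname{tr}B_\rho D\le0$ for all $D\in\mathcal D_\kappa$ and $\operatorname{tr}B_\rho\Sigma_\rho\ge\eta n|\rho|^k$.

This is Theorem 4.2.

**(F2)** There are constants $\tau_1\le\tau_2\le\cdots$ such that, for every null law, some $D\in\mathcal D_\kappa$ satisfies
$$\mathrm P\Big(\max_{j\le q}|e'B_je-\operatorname{tr}B_jD|>\tau_q\mathcal V\Big)\le\alpha/3\quad\text{for all }q\text{ and }B_1,\dots,B_q\in\mathcal B.$$

For $\kappa=\infty$ we work conditionally on $|\varepsilon_1|,\dots,|\varepsilon_n|$. Then (F2) is Theorem 4.1 with $\gamma=\alpha/3$, and $\tau_q=C\log(2q)$.

For $\kappa<\infty$ take $D=\operatorname{Cov}\varepsilon$. By (2.2) the maximum has second moment at most $Cqn$. Since $R\in\mathcal W$, we have $\mathcal V\ge e'e/\sqrt n\ge\sqrt n/2-O_P(1)$. Hence $\tau_q=C\sqrt q$ works for $n\ge n_0$.

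**(F3)** Under $\mathrm{AR}(\rho)$ with $|\rho|\le\bar\rho$, we have $\mathcal V=O_P(\sqrt n)$.

Apply (2.2) to an orthonormal basis of $\mathcal W$, which has at most $n$ elements. This gives $\mathrm E\|\Pi(ee')\|_F^2\le\|\Sigma_\rho\|_F^2+Cn\le Cn$.

For the second term of (2.3), take $1/2$-nets of the unit spheres of the ranges of the $H_T$. Then $\max_T|H_Te|\le2\max_v|v'Lu|$, where $v$ runs over at most $(5n)^N$ unit vectors. Truncating the $u_t$ at $n^{2/9}$ changes $u$ with probability at most $Kn^{-1/9}$, and the mean of the truncated vector has norm at most $K\sqrt n\,n^{-8/9}$. Hoeffding's inequality now gives $\max_T|H_Te|^2=O_P(n^{4/9}\log n)$, which proves (F3).

**A preliminary estimate.** Since $B_\rho$ depends on $\rho$, we first estimate $\rho$. Put
$$G=\tfrac14R\Big(A-\frac{\operatorname{tr}RA}{\operatorname{tr}R}I\Big)R\in\mathcal B,\qquad \mu(\rho)=\frac{\operatorname{tr}G\Sigma_\rho}{\operatorname{tr}R\Sigma_\rho}.$$
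The eigenvalues of $A$ are $2\cos\{\pi j/(n+1)\}$. Let $\theta=(1-2c)/4$. By interlacing, the compression of $A$ to the range of $R$ has at least $\lfloor\theta n\rfloor$ eigenvalues $\ge2\sin\pi\theta$ and at least as many $\le-2\sin\pi\theta$. Hence $\mu'(0)=4\|G\|_F^2/\operatorname{tr}R\ge\eta$. Since $|\mu''|\le C$, there is a constant $\rho_0\in(0,\bar\rho]$ with
$$\eta\le\mu'(\rho)\le C\qquad(|\rho|\le\rho_0).\tag{2.4}$$
Let $\hat\rho$ minimize $|\mu(g)-e'Ge/e'e|$ over $g\in n^{-1/2}\mathbb Z\cap[-\rho_0,\rho_0]$.

**The test.** Because $\|\Sigma_\rho-\Sigma_g\|\le C|\rho-g|$, fact (F1) gives
$$\operatorname{tr}B_g\Sigma_\rho\ge\eta n|\rho|^k-Cn|\rho-g|.\tag{2.5}$$
So there is a finite set $\mathcal G$, independent of $n$, with $\max_{g\in\mathcal G}\operatorname{tr}B_g\Sigma_\rho\ge\eta n\rho_0^k/2$ whenever $\rho_0\le|\rho|\le\bar\rho$.

Under the alternatives $\Sigma_\rho\succeq I/4$, so $e'e\ge n/8-O_P(\sqrt n)$. By (F3) we can choose $C_0$ so that $C_0e'e>\sqrt n\,\mathcal V$ has probability at least $1-\alpha/2$ under every alternative. We reject if either of the following holds, where the constant $q_0$ is specified below.

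* **(T1)** $\max_{g\in\mathcal G}e'B_ge>\tau_{|\mathcal G|}\mathcal V$.
* **(T2)** $C_0e'e>\sqrt n\,\mathcal V$ and $e'B_{\hat\rho}e>\tau_{q_0}\mathcal V$.

**Level.** By (F1) and (F2), event (T1) has null probability at most $\alpha/3$.

Next apply (F2) to $G$ and $R$. Outside an event of probability $\alpha/3$, the first inequality in (T2) implies
$$|e'Ge-\operatorname{tr}GD|\le\epsilon_ne'e,\qquad|e'e-\operatorname{tr}RD|\le\epsilon_ne'e,\qquad\epsilon_n=C_0\tau_2n^{-1/2}.$$
For $n\ge n_0$ it follows that $\operatorname{tr}RD>0$. The ratio $\operatorname{tr}GD/\operatorname{tr}RD$ lies in $[-1,1]$, so $e'Ge/e'e$ is within $2\epsilon_n$ of it. By (2.4), $\hat\rho$ then belongs to a set of grid points determined by $D$, whose size is at most a constant $q_0$. Applying (F1) and (F2) to the corresponding matrices costs another $\alpha/3$. The level is therefore at most $\alpha$.

**Power.** If $|\rho|\ge\rho_0$, then (T1) has probability tending to one, by (2.2) and (F3).

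If $|\rho|\le\rho_0$, then (2.2) and (2.4) give $\hat\rho-\rho=O_P(n^{-1/2})$. With arbitrarily high probability, $\hat\rho$ is therefore one of a bounded number of nonrandom grid points. By (2.2) and (2.5),
$$e'B_{\hat\rho}e\ge\eta n|\rho|^k-O_P(\sqrt n).$$
By (F3), event (T2) has probability at least $1-\alpha$ once $\sqrt n|\rho|^k\ge C$. ∎

### 2.3. An explicit test for $c<1/4$

In the range where the rate is $n^{-1/2}$ there is a much simpler procedure. Fit the regression separately to the odd and to the even observations. Let $R_1,R_2$ be the two residual makers and $f_1,f_2$ the two residual vectors. Let $A_{12}$ be the odd–even block of $A$, and put
$$\Omega=R_1A_{12}R_2,\qquad \hat s_i=(R_i\circ R_i)^+(f_i\circ f_i),\qquad T_n=\frac{f_1'A_{12}f_2}{\{\hat s_1'(\Omega\circ\Omega)\hat s_2\}^{1/2}}.$$
We set $T_n=0$ if the expression in braces is not positive.

The numerator is the lag-one sum of products of the interlaced residuals. Using an off-diagonal block to avoid an unknown diagonal is an idea from factor analysis [2]. The $\hat s_i$ are the variance estimates of Rao [17], but here $R_i\circ R_i$ may be singular.

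**Theorem 2.2.** *Let $c<1/4$ and $\kappa<\infty$, and take any sequence of designs with $p\le cn$. Under $H_\kappa$, we have $T_n\Rightarrow N(0,1)$. Under $\mathrm{AR}(h/\sqrt n)$ with $h$ fixed, we have $T_n-h\|\Omega\|_F/\sqrt n\Rightarrow N(0,1)$. Moreover,*
$$\liminf_n\|\Omega\|_F^2/n\ge1-4c-\pi^{-1}\sin(4\pi c)>0.$$

*Proof.* The singular values of $A_{12}$ are $2\cos\{\pi j/(n+1)\}$ for $j\le n/2$, and $\Omega-A_{12}$ has rank at most $2p$. Hence the lower limit is at least $\int_{2c}^{1/2}4\cos^2(\pi x)\,dx$, which is the stated bound.

Under $H_\kappa$, let $\varepsilon_{(1)},\varepsilon_{(2)}$ be the two halves of $\varepsilon$, and let $S_i=\operatorname{Cov}f_i$. The numerator $Q=\varepsilon_{(1)}'\Omega\varepsilon_{(2)}$ has variance $v=\operatorname{tr}S_1\Omega S_2\Omega'\asymp n$. Given $\varepsilon_{(2)}$, it is a sum of independent centered terms. Their variances add up to $v+O_P(\sqrt n)$ by (2.2). Their fourth moments add up to $O_P(n)$, because the rows of $\Omega$ have norm at most $2$. Lyapunov's theorem gives $Q/\sqrt v\Rightarrow N(0,1)$.

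Let $\Pi_i$ be the analogue of $\Pi$ for half $i$, and put $\hat S_i=\Pi_i(f_if_i')=R_i\operatorname{diag}(\hat s_i)R_i$. The expression in braces is $\hat v=\operatorname{tr}\hat S_1\Omega\hat S_2\Omega'$. Since $\Pi_iS_i=S_i$, the matrices $\Delta_i=\hat S_i-S_i$ are centered. They are also independent. By (2.2), $\mathrm E(\operatorname{tr}\Delta_iM)^2\le C\|M\|_F^2$ for symmetric $M$, and so $\mathrm E\|\Delta_i\|_F^2\le Cn$. Therefore
$$\hat v-v=\operatorname{tr}\Delta_1\Omega\hat S_2\Omega'+\operatorname{tr}\Delta_2\Omega'S_1\Omega=O_P(\sqrt n),$$
which proves the first claim.

Under the alternative, compare the statistics computed from $\varepsilon=Lu$ with those computed from $u$. The latter vector satisfies $H_\kappa$ with $v=\|\Omega\|_F^2$. Write $Q=\varepsilon'B\varepsilon$ with $B$ symmetric. The matrix $L'BL-B$ has Frobenius norm $O(1)$ and trace $\rho\|\Omega\|_F^2+O(1)$. Hence $Q$ changes by $\rho\|\Omega\|_F^2+O_P(1)$.

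The change in $\hat S_i$ has a mean of Frobenius norm $O(1)$. Each of its at most $n$ coordinates in an orthonormal basis of the range of $\Pi_i$ has variance $O(1/n)$. Thus $\hat S_i$ changes by $O_P(1)$ in Frobenius norm, and $\hat v$ changes by $O_P(\sqrt n)$. ∎

When $p=o(n)$ the noncentrality tends to $h$, which is its value for the Durbin–Watson test with observed errors.

### 2.4. Discussion of the tests

By (2.4), the center of the residual autocorrelation moves at linear speed in $\rho$ at every design with $c<1/2$. The slower rates in Theorem 2.1 are therefore caused by the unknown variances.

The alternative may be heteroscedastic too. Theorem 4.2 and the proofs of (F3) and (2.5) allow $\sigma^2\le\mathrm Eu_t^2\le K\sigma^2$. For $\kappa=\infty$, use (T1) alone with $\mathcal G=n^{-1}\mathbb Z\cap[-\bar\rho,\bar\rho]$. Since $\tau_{|\mathcal G|}=O(\log n)$, this test detects all these alternatives when $|\rho|^k\ge Cn^{-1/2}\log n$. The exponents are unchanged.

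The slow rates also require the design to have some structure in time. For independent and identically distributed rows, the rate $n^{-1/2}$ is available in the whole range $c<1$ considered in [20].

**Proposition 2.3.** *Let $B=RAR-\Pi(RAR)$, and reject if $|e'Be|>\tau_1\|B\|\mathcal V$. This test of $H_\infty$ has level $\alpha$ for every design. If the rows of $X$ are exchangeable and $p\le cn$ with $c<1$, its power against $\mathrm{AR}(\rho_n)$ tends to one whenever $\rho_n\to0$ and $\sqrt n|\rho_n|\to\infty$.*

*Proof.* We have $B_{tt}=r_t'Br_t=0$, so Theorem 4.1 gives the level. Also $\operatorname{tr}B\Sigma_\rho=\rho\|B\|_F^2+O(n\rho^2\|B\|)$. By (2.2) and (F3), which hold for any $p$, it suffices to show
$$\|\Pi(RAR)\|_F=O_P(1),\qquad\|RAR\|_F^2\ge2(1-c)^2n-O_P(\sqrt n).$$
By exchangeability we may fix $R$ and replace $A$ by the adjacency matrix of the path $\pi(1),\dots,\pi(n)$, where $\pi$ is a uniform permutation. For symmetric $M$ with zero diagonal,
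$$\sum_{i,j,l,m\text{ distinct}}M_{ij}M_{lm}=(\mathbf 1'M\mathbf 1)^2-4|M\mathbf 1|^2+2\|M\|_F^2.\tag{2.6}$$

We claim that $\operatorname{Var}(\operatorname{tr}AM)\le C\|M\|_F^2/n$ for every symmetric $M$. We may assume that $M$ has zero diagonal and $\mathbf 1'M\mathbf 1=0$. Expand the square of $\operatorname{tr}AM=2\sum_tM_{\pi(t)\pi(t+1)}$. Each of the $O(n)$ pairs of overlapping edges contributes at most $C\|M\|_F^2/n^2$. By (2.6), each disjoint pair contributes at most $C\|M\|_F^2/n^4$. This proves the claim. Summing over an orthonormal basis of $\mathcal W$ and using $\|\mathrm EA\|_F\le2$ gives the first bound.

Next, $\|RAR\|_F^2$ is the sum of $2(R_{il}R_{jm}+R_{im}R_{jl})$ over ordered pairs of edges $\{i,j\},\{l,m\}$. In expectation, equal edges contribute at least $2(\operatorname{tr}R)^2/n-2$. Adjacent edges contribute $O(\sqrt n)$, since a random off-diagonal entry of $R$ has mean square at most $1/(n-1)$. Disjoint edges contribute at least $-O(1)$, by (2.6) for the off-diagonal part of $R$. A transposition in $\pi$ changes $A$ by $O(1)$ in nuclear norm, and so changes $\|RAR\|_F^2$ by $O(1)$. Azuma's inequality gives the second bound. ∎

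## 3. Least favorable designs

This section proves Theorem 2.1(b) and (c).

### 3.1. Reduction to a matrix problem

Let $X$ have orthonormal columns, and draw $\beta$ from $N(0,s^2I)$. Observing $Y$ is equivalent to observing $(R\varepsilon,X'\varepsilon+\beta)$. As $s\to\infty$, the total variation distance between this pair and $(R\varepsilon,\beta)$ tends to zero. Hence, for every null law $N(0,D)$ and every level $\alpha$ test $\phi$,
$$\inf_\beta\mathrm E\phi\le\alpha+d_{TV}\big(N(0,R\Sigma_\rho R),N(0,RDR)\big)\le\alpha+8\|R(\Sigma_\rho-D)R\|_F.\tag{3.1}$$

For the last step we may assume that the norm is at most $1/8$. Let $1+x_j$ be the eigenvalues of $RDR$ relative to $R\Sigma_\rho R$ on the range of $R$. Since $\Sigma_\rho\succeq I/4$, we have $\sum x_j^2\le16\|R(\Sigma_\rho-D)R\|_F^2\le1/4$. The Kullback–Leibler divergence is $\frac12\sum\{x_j-\log(1+x_j)\}\le\frac12\sum x_j^2$, and Pinsker's inequality applies.

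Adding regressors cannot increase the norm in (3.1). It is therefore enough to find designs with at most the required number of columns. As in Fan and Pall [12], we cancel positive directions of a quadratic form against negative ones.

**Lemma 3.1.** *Partition $\{1,\dots,n\}$ into $Z,U_+,U_-$, and put $U=U_+\cup U_-$ and $M=\Sigma_\rho-D$. Suppose that the entries of $D$ on $U$ make $M_{U_+U_+}$ positive definite and $M_{U_-U_-}$ negative definite. Let*
$$\Gamma=(\Sigma_\rho)_{ZZ}-M_{ZU}M_{UU}^{-1}M_{UZ},$$
*and set $d_t=\Gamma_{tt}$ for $t\in Z$. Then some design with $\max(|U_+|,|U_-|)$ columns satisfies $\|RMR\|_F\le\|\Gamma-\operatorname{diag}\Gamma\|_F$.*

*Proof.* The matrix $M_{UU}$ has $|U_+|$ positive and $|U_-|$ negative eigenvalues. Pairing suitably scaled eigenvectors gives a subspace $\mathcal N$ of dimension $\min(|U_+|,|U_-|)$ on which its quadratic form vanishes. Put
$$V=\{v:\ v_U+M_{UU}^{-1}M_{UZ}v_Z\in\mathcal N\}.$$
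This space has codimension $\max(|U_+|,|U_-|)$. Completing the square gives $v'Mv=v_Z'(\Gamma-\operatorname{diag}\Gamma)v_Z$ on $V$. The map $v\mapsto v_Z$ is a contraction, so we may take the columns of $X$ to be an orthonormal basis of $V^\perp$. ∎

We also use the following observation:
$$\text{if }d_t=0\text{ on }U_+,\text{ then }\Gamma_{st}=0\text{ whenever a point of }U_+\text{ lies between }s\text{ and }t.\tag{3.2}$$
To see this, compute the Schur complement by eliminating $U_+$ first. This replaces $\Sigma_\rho$ by the conditional covariance of the Gaussian autoregression given its values on $U_+$. By the Markov property, that matrix is block diagonal over the intervals between the points of $U_+$. Eliminating $U_-$ preserves the blocks. It also adds a nonnegative definite matrix, so $\Gamma_{tt}>0$.

### 3.2. Proof of Theorem 2.1(b)

Label the indices by $0,+,-$, standing for $Z,U_+,U_-$, by repeating the word
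$$(0+)^{k-1}\,0\,(-)^{k-1}\quad\text{if }\kappa=\infty,\qquad\quad 0\,(+)^{k-1}\,0\,(-)^{k-1}\quad\text{if }\kappa<\infty.$$
Fewer than $3k$ indices are left over at the end, and we label them $0$. The words have lengths $3k-2$ and $2k$. By (2.1), $|U_+|=|U_-|\le cn$ in both cases.

Let $a=(\kappa-1)/(\kappa+1)$, with $a=1$ if $\kappa=\infty$. Put $d_t=1\mp a$ on $U_\pm$. We may assume $0<|\rho|\le a/24$, since otherwise the claim is trivial for large $C$.

With $\lambda=a/(24|\rho|)\ge1$, use the weighted norm
$$\|M\|_\lambda=\max_s\sum_t|M_{st}|\lambda^{|s-t|},$$
as in the Combes–Thomas method [7]. It is submultiplicative, and it dominates the spectral norm of a symmetric matrix. The matrix $E=\Sigma_\rho-I$ satisfies $|E_{tt}|\le2\rho^2$ and $|E_{st}|\le2|\rho|^{|s-t|}$, so $\|E\|_\lambda\le a/4$.

Now $M_{UU}=\operatorname{diag}(\pm a)+E_{UU}$, so Lemma 3.1 applies. The Neumann series gives $\|M_{UU}^{-1}\|_\lambda\le4/(3a)$, and therefore
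$$\|\Gamma-I\|_\lambda\le\frac a4+\Big(\frac a4\Big)^2\frac4{3a}=\frac a3 .\tag{3.3}$$
In particular, all $d_t$ lie in $[1-a,1+a]$, so $N(0,D)$ is a null law.

Consider two distinct points of $Z$ that are not both left over. Either their distance is at least $k$, or $\kappa=\infty$ and (3.2) applies to them. Hence (3.3) gives
$$\|\Gamma-\operatorname{diag}\Gamma\|_F^2\le n\lambda^{-2k}+3k\lambda^{-2}.$$
Lemma 3.1 and (3.1) complete the proof. ∎

### 3.3. Proof of Theorem 2.1(c)

Let $n\le3p+1$, and label the indices by the first $n$ letters of $0\,(+0)^p(-)^p$. Take $d_t=0$ on $U_+$ and $d_t>\|\Sigma_\rho\|$ on $U_-$. By (3.2), $\Gamma$ is diagonal and positive. Lemma 3.1 gives $R\Sigma_\rho R=RDR$.

Conversely, suppose that $R(\Sigma_\rho-D)R=0$. Then $\Sigma_\rho-D$ has at most $p$ positive and at most $p$ negative eigenvalues. So its kernel has dimension at least $n-2p$, and at most $p$ of the $d_t$ vanish.

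For $v$ in the kernel, $w=\Sigma_\rho v=Dv$ vanishes wherever $d_t=0$. On each of the at most $p+1$ remaining intervals, $w$ solves $(\Sigma_\rho^{-1}w)_t=w_t/d_t$. This is a three-term recurrence with nonzero off-diagonal coefficients, so the first entry determines $w$ on the interval. Thus $n-2p\le p+1$.

For $\kappa<\infty$ take $D=dI$, where $d$ is a median eigenvalue of $\Sigma_\rho$. Then $\Sigma_\rho-D$ has at most $\lfloor n/2\rfloor$ eigenvalues of each sign. Pairing eigenvectors and adding the kernel gives a subspace of codimension at most $\lfloor n/2\rfloor$ on which the form vanishes.

The statement about power follows from (3.1). ∎

## 4. Two general results on residual quadratic forms

### 4.1. A brief review

Efron [11] showed that sign symmetry alone controls the tails of a self-normalized sum. In regression the natural normalizer of a quadratic form involves the unobserved $\varepsilon_t^2$, and very large errors may cancel in the residuals. To handle this we use two published inequalities. Below, the $\xi_t$ are independent uniform signs.

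* **Kleitman's theorem** ([15]; see also [4, §4]). If $x_1,\dots,x_m$ have norm at least $a>0$ in a normed space, then $\sum\xi_ix_i$ falls in any given open ball of radius $a$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le(m+1)^{-1/2}$.
* **The Hanson–Wright inequality** [18]. There is an absolute $c_0>0$ such that $\mathrm P(|\xi'M\xi-\operatorname{tr}M|>x\|M\|_F)\le2\exp(-c_0x)$ for all $x\ge1$.

Our second result depends on how many eigenvalues of a tridiagonal matrix can lie near zero. Craig and Simon [8] proved a bound of this kind, the log-Hölder continuity of the density of states. We need exact integer exponents, and obtain them from a Wronskian identity and Auerbach's choice of a basis by maximal volume.

### 4.2. Assumptions and results

**Theorem 4.1.** *Let $\gamma\in(0,1)$, and define $\mathcal V$ by (2.3) with $N=\lceil48/\gamma^2\rceil$. There is a constant $C_\gamma$ with the following property. For every $n$, every design and all $s_1,\dots,s_n\ge0$, there is $D\in\mathcal D_\infty$ such that $e=\sum_t\xi_ts_tr_t$ satisfies*
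$$\mathrm P\Big(\max_{j\le q}|e'B_je-\operatorname{tr}B_jD|>C_\gamma\log(2q)\,\mathcal V\Big)\le\gamma$$
*for all $q$ and all $B_1,\dots,B_q\in\mathcal B$.*

**Theorem 4.2.** *Let $c$ and $k$ be as in (2.1), and let $n\ge n_0$, $p\le cn$ and $|\rho|\le\bar\rho$. For every design there is $B_\rho\in\mathcal B$ such that*
$$\operatorname{tr}B_\rho D\le0\qquad\text{and}\qquad\operatorname{tr}B_\rho L\Theta L'\ge\eta n|\rho|^k$$
*for all $D\in\mathcal D_\kappa$ and all diagonal $\Theta$ with entries in $[1,K]$.*

### 4.3. Proof of Theorem 4.1

**Step 1: Trimming.** Put $v_t=s_tr_t$ and $S_T=\sum_{t\in T}v_tv_t'$. Let $T_0$ index $N$ of the vectors $v_t$ with the largest lengths, or all of them if $n\le N$. Take $d_t=s_t^2$ off $T_0$ and $d_t=0$ on $T_0$. Write
$$S=RDR=S_{T_0^c},\qquad\varphi=\|S\|_F.$$

If $\varphi>0$, there are disjoint sets $T_1,\dots,T_N$ with $\|S_{T_i}\|_F\ge\varphi/(2N)$. If some $t\notin T_0$ has $|v_t|^2\ge\varphi/(2N)$, take the singletons of $T_0$. Otherwise, build each set by adding unused indices from $T_0^c$ until the norm reaches $\varphi/(2N)$. The norm is then less than $\varphi/N$. After $j<N$ sets, the unused indices still have norm at least $\varphi-j\varphi/N\ge\varphi/N$, so the construction can continue.

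**Step 2: A lower bound for the normalizer.** We show that
$$\mathrm P\{\mathcal V<\varphi/(4N)\}\le\gamma/2.\tag{4.1}$$
We may assume $\varphi>0$. On the range of $R$, define the norm
$$\nu(x)=\sup\{(x'Wx)^{1/2}:\ W\in\mathcal W,\ W\succeq0,\ \|W\|_F\le1\}.$$
Then $\nu(e)^2\le\|\Pi(ee')\|_F\le\mathcal V$.

Put $w_i=\sum_{t\in T_i}\xi_tv_t$ and $\zeta_i=w_i'S_{T_i}w_i/\|S_{T_i}\|_F$, so that $\zeta_i\le\nu(w_i)^2$. We have $\mathrm E\zeta_i=\|S_{T_i}\|_F$. Since $\zeta_i$ is a nonnegative quadratic form in signs, $\mathrm E\zeta_i^2\le3(\mathrm E\zeta_i)^2$. The Paley–Zygmund inequality gives
$$\mathrm P\{\nu(w_i)^2\ge\varphi/(4N)\}\ge1/12.$$
These $N$ events are independent. Let $m$ be the number that occur.

Multiplying each $w_i$ by a new independent sign leaves the law of $e$ unchanged. Condition on everything except the new signs of these $m$ vectors, and apply Kleitman's theorem. Since $m$ dominates a binomial $(N,1/12)$ variable,
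$$\mathrm P\{\nu(e)^2<\varphi/(4N)\}\le\mathrm E(m+1)^{-1/2}\le\{12/(N+1)\}^{1/2}\le\gamma/2.$$

**Step 3: Completion of the proof.** Write $e=z+w$, where $z=\sum_{t\in T_0}\xi_tv_t$. Then
$$e'B_je-\operatorname{tr}B_jD=z'B_jz+2z'B_jw+(w'B_jw-\operatorname{tr}B_jS).$$
Each of the following three bounds fails with probability at most $\gamma/6$.

First, $z=H_{T_0}e-H_{T_0}w$ and $\mathrm E|H_{T_0}w|^2=\operatorname{tr}H_{T_0}S\le\sqrt N\varphi$. By Markov's inequality,
$$\max_j|z'B_jz|\le|z|^2\le2\mathcal V+12\sqrt N\varphi/\gamma.$$

Second, given $z$, the variable $z'B_jw$ is a weighted sum of signs with variance at most $|z|^2\varphi$. By Hoeffding's inequality,
$$\max_j|z'B_jw|\le C_\gamma|z|\{\varphi\log(2q)\}^{1/2}.$$

Third, $w'B_jw$ is a quadratic form in signs whose matrix has squared Frobenius norm $\operatorname{tr}B_jSB_jS\le\varphi^2$. By the Hanson–Wright inequality,
$$\max_j|w'B_jw-\operatorname{tr}B_jS|\le C_\gamma\varphi\log(2q).$$

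By (4.1), $\varphi\le4N\mathcal V$ outside an event of probability $\gamma/2$. The theorem follows. ∎

### 4.4. Proof of Theorem 4.2

We begin with the eigenvalue count.

**Lemma 4.3.** *Let $J$ be symmetric and tridiagonal of order at most $\ell$, with $0<b\le|J_{t,t+1}|\le1$. Suppose that $J$ has $r$ eigenvalues in $[-\delta,\delta]$. Then there are indices $t_1<\dots<t_r$ with the following property. If $|J_{ii}|\le m$ for all $t_j<i<t_{j+1}$, and $g=t_{j+1}-t_j$, then*
$$b^g\le2\ell\delta(m+2)^{g-1}.$$

*Proof.* Arrange the $r$ eigenvectors as columns, and choose rows $t_1<\dots<t_r$ whose minor has maximal absolute value. By Cramer's rule, the span of the eigenvectors has a basis $v^{(1)},\dots,v^{(r)}$ with $v^{(j)}_{t_i}=\mathbf 1\{i=j\}$ and all entries in $[-1,1]$. Thus $|v^{(j)}|\le\sqrt\ell$ and $|Jv^{(j)}|\le\delta\sqrt\ell$.

Put $v=v^{(j)}$, $w=v^{(j+1)}$ and $s=t_j$, so that $v_s=1$ and $w_s=0$. The diagonal of $J$ cancels in the identity
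$$\sum_{i\le s}\{v_i(Jw)_i-w_i(Jv)_i\}=J_{s,s+1}(v_sw_{s+1}-w_sv_{s+1})=J_{s,s+1}w_{s+1}.$$
Hence $|w_{s+1}|\le2\ell\delta/b$. For $s<i<s+g$, row $i$ of $Jw$ gives
$$b|w_{i+1}|\le\delta\sqrt\ell+m|w_i|+|w_{i-1}|.$$
By induction, $|w_{s+i}|\le2\ell\delta(m+2)^{i-1}b^{-i}$ for $1\le i\le g$. Since $w_{s+g}=1$, the lemma follows. ∎

We turn to the theorem. For $\rho=0$ take $B_0=0$. Let $\rho\ne0$ and $\Sigma=L\Theta L'$. We first prove that
$$\|R(\Sigma-D)R\|_*\ge\eta n|\rho|^k\qquad(D\in\mathcal D_\kappa).\tag{4.2}$$
By continuity we may assume $D\succ0$.

**Step 1: Choice of constants.** If $\kappa=\infty$, put $\chi=3k+1$ and $m=5$. If $\kappa<\infty$, put $\chi=2k+2$ and $m=5\kappa$. In both cases (2.1) gives $\chi c<k$. Fix $c'>c$ with $\chi c'<k$. Then fix $\ell$ and $n_0$ such that $n_\ell=\lceil n/\ell\rceil$ satisfies
$$(3k+2)n_\ell<(k-\chi c')n\qquad(n\ge n_0).\tag{4.3}$$
Put
$$b=|\rho|/K,\qquad\delta=\frac{b^k}{4\ell(m+2)^k}.$$
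It suffices to show that more than $(c'-c)n$ eigenvalues of $R(\Sigma-D)R$ exceed $\delta/32$ in absolute value. Suppose that this is false.

**Step 2: Passing to a tridiagonal matrix.** Since $\Sigma\succeq I/4$, there is a subspace of codimension at most $c'n$ on which
$$|v'(\Sigma-D)v|\le(\delta/8)\,v'\Sigma v.$$
By the Courant–Fischer theorem, $\Sigma^{-1/2}D\Sigma^{-1/2}$ has at most $c'n$ eigenvalues above $1+\delta/8$ and at most $c'n$ below $1-\delta/8$. Its inverse therefore has at most $c'n$ eigenvalues on each side of $[1-\delta/4,1+\delta/4]$. Since $\|\Sigma^{-1}\|\le4$, the matrix
$$J=D^{-1}-\Sigma^{-1}=\Sigma^{-1/2}\big(\Sigma^{1/2}D^{-1}\Sigma^{1/2}-I\big)\Sigma^{-1/2}$$
has at most $c'n$ eigenvalues above $\delta$ and at most $c'n$ below $-\delta$.

Now $\Sigma^{-1}=(I-\rho P)'\Theta^{-1}(I-\rho P)$. So $J$ is tridiagonal, with $b\le|J_{t,t+1}|\le1$ and $J_{tt}\ge-2$.

Call an index $t$ *large* if $J_{tt}>m$, and let $n_L$ be the number of large indices.

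* If $\kappa=\infty$, the principal submatrix on the large indices has all its eigenvalues above $3$, by Gershgorin's theorem. Interlacing gives $n_L\le c'n$.
* If $\kappa<\infty$, then $\lambda_{\min}(J)\le\delta\le1$ gives $\min_td_t^{-1}\le5$. Hence $J_{tt}\le d_t^{-1}\le5\kappa$ for all $t$, and $n_L=0$.

**Step 3: Counting.** Cut $J$ into $n_\ell$ consecutive diagonal blocks of order at most $\ell$. Each cut subtracts a matrix with one positive and one negative eigenvalue. The blocks therefore have, in total,
$$r\ge(1-2c')n-2n_\ell$$
eigenvalues in $[-\delta,\delta]$.

Apply Lemma 4.3 in every block. This selects $r$ indices, with at least $r-n_\ell$ gaps between consecutive selected indices of the same block. By the choice of $\delta$, the inequality in the lemma is false for $g\le k$. So a gap with no large index in its interior has at least $k$ interior indices. Each of the other gaps has at least one interior index, and there are at most $n_L$ of them. Consequently
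$$n-r\ge k(r-n_\ell)-(k-1)n_L.$$
Substituting the bound for $r$ gives
$$(3k+2)n_\ell\ge\{k-(2k+2)c'\}n-(k-1)n_L\ge(k-\chi c')n.$$
This contradicts (4.3) and proves (4.2).

**Step 4: Completion of the proof.** For fixed $\rho$, the matrices $R(L\Theta L'-D)R$ form a convex set. By (4.2), this set misses the open nuclear-norm ball of radius $\eta n|\rho|^k$ centered at zero. The spectral norm is dual to the nuclear norm. The separating hyperplane theorem therefore gives a symmetric $B$ with $\|B\|=1$ and
$$\operatorname{tr}BR(L\Theta L'-D)R\ge\eta n|\rho|^k$$
for all $\Theta$ and $D$. Put $B_\rho=RBR$. Taking $D=0$ gives the second assertion. Replacing $D$ by $sD$ and letting $s\to\infty$ gives the first. ∎

## 5. Conclusion and further discussion

We have determined the minimax rate for separating first-order serial correlation from heteroscedasticity at every value of $p/n$. Root-$n$ detection is possible at all designs exactly when $c<1/4$, even if the null variances may differ by only an arbitrarily small fixed percentage. Beyond $1/4$ the rate passes through infinitely many phase transitions.

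These are worst-case statements. The least favorable design depends on $n$ and $\rho$, and Proposition 2.3 shows that exchangeable designs are much easier. The constants in Theorem 4.1 are not optimized, so the test of Section 2.2 is mainly of theoretical interest. The statistic $T_n$ needs only standard normal critical values.

Our lower bounds apply to portmanteau tests as well, because their alternatives include first-order autoregressions. The exact exponents for autoregressions of higher order remain open. Regressors that contain lagged responses lie outside the conditional framework used here.

## References

1. S. Anatolyev and M. Sølvsten. Testing many restrictions under heteroskedasticity. *J. Econometrics* 236 (2023).
2. T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5 (1956).
3. A. Biswas and A. B. Kashlak. Random invariance testing on quadratic form statistics with application to autocorrelation. arXiv:2608.25918.
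4. B. Bollobás. *Combinatorics.* Cambridge University Press, 1986.
5. L. Cai, W. Li and X. Guo. Testing for peer effects in heteroskedastic fixed-effects panels. arXiv:2610.20045.
6. M. D. Cattaneo, M. Jansson and W. K. Newey. Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* 113 (2018).
7. J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34 (1973).
8. W. Craig and B. Simon. Subharmonicity of the Lyaponov index. *Duke Math. J.* 50 (1983).
9. J.-M. Dufour. Rank tests for serial dependence. *J. Time Series Anal.* 2 (1981).
10. J. Durbin and G. S. Watson. Testing for serial correlation in least squares regression. I. *Biometrika* 37 (1950).
11. B. Efron. Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64 (1969).
12. K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. *Canad. J. Math.* 9 (1957).
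13. L. Giraitis, Y. Li and P. C. B. Phillips. Robust inference on correlation under general heterogeneity. *J. Econometrics* 240 (2024).
14. K. Jochmans. Testing for correlation in error-component models. *J. Appl. Econometrics* 35 (2020).
15. D. J. Kleitman. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Adv. Math.* 5 (1970).
16. P. Kline, R. Saggio and M. Sølvsten. Leave-out estimation of variance components. *Econometrica* 88 (2020).
17. C. R. Rao. Estimation of heteroscedastic variances in linear models. *J. Amer. Statist. Assoc.* 65 (1970).
18. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18 (2013).
19. J. M. Wooldridge. On the application of robust, regression-based diagnostics to models of conditional means and conditional variances. *J. Econometrics* 47 (1991).
20. Y. Yin. Model-free tests for series correlation in multivariate linear regression. arXiv:1901.05595.
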